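\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\Rel}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\td}{\operatorname{trdeg}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Optimal Probe Counts for Drifting Models with Unknown Components}
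\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drifting model is judged by the values of a vector field at finitely many
probes. We ask how many probes are needed for zero drift to force equality of
two $m$-component laws in $\R^d$ when neither the weights nor the locations of
the components are known. Parameter counting gives $O(md)$ probes, and counting
$d$ equations per probe suggests $O(m)$. Neither is the true order. For the
Gaussian kernel we prove that $\Theta(m+d\sqrt m)$ probes are necessary and
sufficient, both for Gaussian location mixtures and for atomic measures. For the
Laplace kernel of the original drifting objective, atomic measures in dimension
$d\ge2$ require $\Theta(m+d\log m)$ probes, and no continuous positive radial
kernel achieves a smaller order. The lower bounds hold for every probe design,
the upper bounds hold for almost every design, and all constants are absolute.
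The square root comes from midpoint collisions, which let two mixtures differ by
a perfect square. To show that no worse obstruction exists, we prove that a
Laurent polynomial singular along a sufficiently free subvariety of a torus has
quadratically many terms. The results yield consistent held-out certificates,
with the optimal order of probes, that need no declared basis and cover empirical
measures. The constants in these certificates are not explicit.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a drifting model, a generator with law $q$ is trained until a field $V_{p,q}$
comparing it with the target $p$ vanishes \citep{deng2026}. For the Gaussian and
Laplace kernels, vanishing on all of $\R^d$ implies $p=q$ \citep{lee2026}. Any
computation, however, sees the field at only finitely many probes
$X=(x_1,\dots,x_N)$. \citet{andersson2026} showed how to turn such observations
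into a total-variation certificate when both laws are mixtures of $m$
\emph{declared} densities, or are known to be close to such mixtures. They also
pointed out that their rank analysis does not determine the intrinsic number of
probes needed to identify a distribution.

We determine the order of this number when the components are not declared. Each
law is an arbitrary mixture of at most $m$ point masses, or of at most $m$
Gaussians with a common isotropic covariance. This includes every pair of
weighted $m$-point data sets. One probe list must work for all pairs at once,
because the auditor does not know the laws and the generator may have been
trained on the probes. The least sizes of such lists satisfy
\begin{equation}
 N_{\rm Gauss}(m,d)\asymp m+d\sqrt m,
 \qquad
 N_{\rm Laplace}(m,d)\asymp m+d\log m,
 \label{eq:main}
\end{equation}
where the second statement concerns point masses and $d\ge2$. At $m=d$, for
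example, the previously available bound has order $d^2$. The Gaussian kernel
needs order $d^{3/2}$, and the Laplace kernel needs order $d\log d$.

The Gaussian obstruction is simple to describe. Up to a positive factor the
drift is $Q\nabla P-P\nabla Q$, where $P$ and $Q$ are exponential sums encoding
the two laws. If $P=A^2+B^2$ and $Q=2AB$, it vanishes wherever $A=B$. All $d$
equations at a probe then reduce to one. The sums $A$ and $B$ may have about
$\sqrt m$ terms, so the hypersurface $A=B$ can be steered through about
$d\sqrt m$ prescribed probes.

Most of the work lies in the upper bounds, which must exclude every other
coincidence. Proposition~\ref{prop:merge} reduces this task to showing that one
vanishing probe forces the component locations to cluster modulo a small
subspace. Proposition~\ref{prop:split} proves such clustering for the Gaussian
kernel and Proposition~\ref{prop:flat} proves it for the Laplace kernel. The
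different sizes of the two subspaces account for the two rates in
\eqref{eq:main}.

Our contributions are as follows.
\begin{enumerate}
\item \textbf{The Gaussian probe count.}
Theorem~\ref{thm:gauss} gives matching bounds of order $m+d\sqrt m$ at every
bandwidth, with no condition on separation or weights. Equivalently, this is the
order of the number of fixed score evaluations that determine every
$m$-component Gaussian location mixture.
\item \textbf{Optimality of the Laplace kernel.}
Theorem~\ref{thm:laplace} shows that every continuous positive radial kernel
needs order $m+d\log m$ probes on atomic measures, and that the Laplace kernel
attains this order.
\item \textbf{Certificates without a declared basis.}
Corollary~\ref{cor:cert} converts noisy drift values at these probes into
consistent Wasserstein upper confidence bounds, and into total-variation bounds
for Gaussian mixtures.
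\end{enumerate}

These results count probes. They do not give sample complexities that are
uniform in $m$ and $d$, or efficient reconstruction algorithms.

\section{Related Work}\label{sec:related}

\paragraph{Identifiability of drifting fields.}
The normalized Gaussian drift is a multiple of a difference of smoothed scores
\citep{weber2023,lai2026}. \citet{lee2026} prove identifiability from the whole
field for Gaussian and Mat\'ern kernels, including the Laplace kernel, and compare
their stability at high frequencies. The finite-probe argument begins with
Appendix~C.1 of \citet{deng2026}. The closest work is \citet{andersson2026}. For a
declared Gaussian basis with distinct pair midpoints, they show that $\binom m2$
random probes suffice. They also exhibit a midpoint collision whose formal null
direction is not realized by any pair of distributions. That example prompted our
Gaussian lower bound: once the means may move, many simultaneous collisions do
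produce indistinguishable laws.

\paragraph{Finite witnesses.}
An analytic family with $D$ parameters is separated by $2D+1$ generic evaluations
\citep{sontag2002,amir2023}. Applied to normalized Gaussian drift, this gives
about $2m(d+1)$ probes, the best earlier bound we know for unknown means. For
scalar measurements that order is optimal \citep{amir2023}. Those arguments credit
each evaluation with one equation and therefore cannot exploit a vector-valued
field. Table~\ref{tab:related} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}L{4.3cm}L{6.2cm}L{3.2cm}@{}}
\toprule
Work & Distribution class and kernel & Probes\\
\midrule
\citet{lee2026} & all laws; Gaussian or Laplace & all of $\R^d$\\
\citet{andersson2026} & declared means, distinct midpoints; Gaussian
 & at most $\binom m2$\\
\citet{sontag2002}, \citet{amir2023}, applied to drift
 & unknown means; Gaussian & $O(md)$\\
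This work & unknown means or atoms; Gaussian & $\Theta(m+d\sqrt m)$\\
This work & unknown atoms, $d\ge2$; Laplace & $\Theta(m+d\log m)$\\
\bottomrule
\end{tabular}
\caption{Observations under which zero drift implies equality.}
\label{tab:related}
\end{table}

\paragraph{Exponential sums and sparse polynomials.}
We use the theorem of \citet{ax1971} and the differential-form argument in its
proof; see also \citet{rosenlicht1976}. Choosing a subgroup that optimizes a
dimension defect is a standard device in that subject
\citep{zilber2002,kirby2009}. Sparsity of powers and multiple roots of sparse
polynomials were studied by \citet{schinzel1987} and \citet{amoroso2014}.
Theorem~\ref{thm:quadratic} concerns singular loci of arbitrary codimension, and
its tangent-space step is in the spirit of Terracini's lemma. We have not found
this bound in the literature.

\paragraph{Discrete tomography.}
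Equidistant atoms lead to a variant of the problem of recovering point sets from
projections \citep{matousek2008,dym2025,lester2026}. Our radial lower bound adapts
the product construction familiar there. Lemma~\ref{lem:ties} is an auxiliary
estimate of this kind, for which we claim no novelty. Its proof follows the
pattern of genericity and entropy in \citet{alon2025}, and the use of discrete
Brascamp--Lieb inequalities in \citet{brakensiek2025}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. Constants in $O(\cdot)$ and $\asymp$ are absolute.
Throughout, $m\ge2$ and $N\ge1$.

\subsection{Model classes and drift fields}

For fixed $\sigma\ge0$, let $\M_m^\sigma$ consist of the probability laws
$\sum_{i=1}^m a_i\,\mathcal N(\theta_i,\sigma^2I_d)$ with $a_i\ge0$ and
$\theta_i\in\R^d$. For $\sigma=0$ the components are point masses. Given a
positive kernel $k$ and independent $Y^+\sim p$, $Y^-\sim q$, put
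\[
 V_{p,q}(x)=\E\big[k(x,Y^+)k(x,Y^-)(Y^+-Y^-)\big],
 \qquad V_X=(V_{p,q}(x_\ell))_{\ell\le N}\in\R^{dN}.
\]
The Gaussian and Laplace kernels are $e^{-\norm{x-y}^2/\tau}$ and
$e^{-\norm{x-y}/\tau}$, with $\tau>0$. Dividing by
$\E k(x,Y^+)\,\E k(x,Y^-)$ gives the normalized drift, which is the difference of
the two kernel-weighted means. It has the same zeros.

\begin{definition}[Identifying probes]
A list $X$ \emph{identifies} a class of laws if $V_X=0$ implies $p=q$ for all
$p,q$ in that class.
\end{definition}

For atomic laws, equality of the weighted means says that
\begin{equation}
 V_{p,q}(x)=0
 \iff
 \int k(x,y)\,(1,y)\,(p-\lambda q)(dy)=0\quad\text{for some }\lambda>0.
 \label{eq:balance}
\end{equation}
In particular, suppose a nonzero finitely supported signed measure $\mu$ satisfies
$\int k(x_\ell,y)(1,y)\,\mu(dy)=0$ at every probe. Then its normalized positive
and negative parts are distinct laws with $V_X=0$.

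\subsection{Gaussian drift and exponential sums}

\begin{lemma}[Exponential form]\label{lem:exp}
Let $v=\sigma^2+\tau/2$ and associate to $p\in\M_m^\sigma$ the function
\[
 P(x)=\sum_i a_i\,e^{-\norm{\theta_i}^2/(2v)}\,e^{\ip{\theta_i}{x}/v}.
\]
This is a bijection between $\M_m^\sigma$ and the nonzero exponential sums with at
most $m$ terms and positive coefficients, taken up to a positive scalar. If $Q$
corresponds to $q$, the Gaussian drift is a positive function times
$Q\nabla P-P\nabla Q$.
\end{lemma}

\begin{proof}
Exponentials with distinct frequencies are linearly independent, which gives the
bijection. Under $\mathcal N(\theta,\sigma^2I_d)$, the kernel $k(x,\cdot)$ has
expectation proportional to $e^{-\norm{x-\theta}^2/(2v)}$, and the weighted mean
is $(\sigma^2x+\tau\theta/2)/v$; compare \citet[Lemma~D.3]{andersson2026}. Listing
the means of both laws together, with weights $a$ and $b$, the drift is therefore
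a positive constant times
\[
 \sum_{i,j}a_ib_j\,e^{-\norm{x-\theta_i}^2/(2v)}e^{-\norm{x-\theta_j}^2/(2v)}
 (\theta_i-\theta_j)
 =v\,e^{-\norm x^2/v}(Q\nabla P-P\nabla Q).\qedhere
\]
\end{proof}

\subsection{Generic probes and their cost}\label{sec:generic}

We need to count the conditions that a probe imposes on a parameter tuple.
Call a set \emph{definable} if it has a first-order description using the ordered
field operations of $\R$ and $\exp$. This structure is o-minimal
\citep{wilkie1996}, and every definable set is a finite union of analytic cells
\citep{dries1994}. An analytic cell of dimension $e$ is a real-analytic
submanifold on which some $e$ of the coordinates form a global chart with
connected open image. Nonempty fibers of cells over their first coordinates are
cells.

Fix a countable set $B\subset\R$ such that sets definable with parameters from $B$
have analytic cell decompositions with parameters from $B$. To construct it, add
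the parameters of one decomposition for each of the countably many formulas, and
repeat countably often. For a finite real tuple $\pi$, ``$\pi$-definable'' will
mean definable from $B$ and $\pi$. Taking fibers shows that a $\pi$-definable set
is a finite union of $\pi$-definable analytic cells.

Let $\dim(x/\pi)$ be the least dimension of a $\pi$-definable set containing the
tuple $x$. This dimension does not increase when $\pi$ is enlarged, and it
satisfies
\[
 \dim(x,z/\pi)=\dim(x/\pi,z)+\dim(z/\pi),
 \qquad \dim(\pi)\le\td_\Q\Q(\pi)
\]
\citep[Section~1]{pillay1988}. Call $X\in(\R^d)^N$ \emph{generic} if
$\dim(X)=dN$. The other lists lie in countably many null sets, so almost every
list is generic. Sublists of a generic list are generic, and its coordinates are
algebraically independent over $\Q$. The \emph{cost} of $x\in\R^d$ over $\pi$ is
\[
 c(x/\pi)=d-\dim(x/\pi).
\]

\begin{lemma}[Cost rules]\label{lem:cost}
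\leavevmode
\begin{enumerate}
\item[(a)] If $X$ is generic, then $\sum_\ell c(x_\ell/\pi)\le\td_\Q\Q(\pi)$ for
every tuple $\pi$.
\item[(b)] If $x$ lies in a $\pi$-definable set with empty interior, then
$c(x/\pi)\ge1$.
\item[(c)] If $x\in S$, and $S$ is definable from $\pi$ and $j$ further real
numbers, there is an analytic cell $Z$ with $x\in Z\subset S$ and codimension at
most $c(x/\pi)+j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $dN\le\dim(X,\pi)\le\dim(\pi)+\sum_\ell\dim(x_\ell/\pi)$. Part (b) follows
from the definition. For (c), write $z$ for the extra numbers and take a
$(\pi,z)$-definable cell in $S$ containing $x$. Its dimension is at least
$\dim(x/\pi,z)\ge\dim(x/\pi)-j$.
\end{proof}

\section{Observability with Unknown Components}\label{sec:observability}

\subsection{Optimal probe counts}

\begin{theorem}[Gaussian kernel]\label{thm:gauss}
There is an absolute constant $C$ such that the following holds for the Gaussian
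kernel and all $m\ge2$, $d\ge1$, $\sigma\ge0$, $\tau>0$.
\begin{enumerate}
\item[(a)] Every list identifying $\M_m^\sigma$ has
$N\ge\max\{2m-1,\;t(d+1)\}$, where $t>\sqrt{m/6}$ is the largest integer with
$t(t+1)\le m$.
\item[(b)] If $N\ge C(m+d\sqrt m)$, Lebesgue-almost every list identifies
$\M_m^\sigma$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Laplace kernel]\label{thm:laplace}
There is an absolute constant $C$ such that the following holds for all $m,d\ge2$.
\begin{enumerate}
\item[(a)] For any kernel $k(x,y)=g(\norm{x-y})$ with $g$ continuous and positive,
every list identifying $\M_m^0$ has $N\ge C^{-1}(m+d\log m)$.
\item[(b)] For the Laplace kernel with any $\tau>0$, if $N\ge C(m+d\log m)$,
Lebesgue-almost every list identifies $\M_m^0$.
\end{enumerate}
\end{theorem}

Thus independent probes drawn from any density are optimal up to a constant
factor, with probability one.

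\begin{remark}[Score evaluations]
For $\sigma>0$, the score of $p\in\M_m^\sigma$ is $\nabla\log P(x)-x/\sigma^2$,
where $P$ is formed with $v=\sigma^2$. By Lemma~\ref{lem:exp},
Theorem~\ref{thm:gauss} holds verbatim for identification from score values.
\end{remark}

\subsection{Blind pairs for every probe design}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
Laws with $m$ ordered distinct means on a fixed line and positive weights are
parametrized injectively by an open subset of $\R^{2m-1}$. At each probe their
weighted means lie on a line. If $N<2m-1$, invariance of domain shows that the
resulting continuous map to $\R^N$ is not injective. This gives $p\ne q$ with
$V_X=0$.

Next consider sums $A(x)=\sum_{i=1}^t w_ie^{\ip{y_i}{x}}$, with $w_i>0$ and the
$y_i$ in fixed disjoint open balls. They are parametrized injectively by an open
subset of $\R^{t(d+1)}$. If $N<t(d+1)$, two distinct such sums $A,B$ agree at every
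probe. Set $P=A^2+B^2$ and $Q=2AB$. These have positive coefficients and at most
$t(t+1)\le m$ terms. Since $P-Q=(A-B)^2$, their values and gradients agree at every
probe. They are not proportional, because they agree at $x_1$ but not everywhere.
Lemma~\ref{lem:exp} gives the required laws. Finally,
$m<(t+1)(t+2)\le6t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}(a)]
The argument on a line again gives $N\ge2m-1$. Let
$L=\lfloor\log_4(2m)\rfloor\ge1$. If $d<4L$, then $d\log m=O(m)$ and we are done.
Suppose $d\ge4L$ and $N\le L\lfloor d/2\rfloor$. Divide the probes into $L$ groups
of size at most $d/2$. Choose mutually orthogonal two-dimensional subspaces
$\Pi_1,\dots,\Pi_L$, with $\Pi_h$ orthogonal to all differences of probes in group
$h$. This is possible because $d/2+2(L-1)\le d-2$. Choose a point $o$ whose
projection to each $\Pi_h$ agrees with that of the probes in group $h$.

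For an orthonormal basis $e_h,f_h$ of $\Pi_h$, put
\[
 \mu_h=\delta_{e_h}+\delta_{-e_h}-\delta_{f_h}-\delta_{-f_h},
 \qquad \mu=\delta_o*\mu_1*\dots*\mu_L.
\]
The measure $\mu$ has $4^L/2\le m$ atoms of each sign. The distance from a probe in
group $h$ to an atom does not depend on the choice made in the $h$th factor. That
factor has zero mass and zero first moment, so
$\int k(x_\ell,y)(1,y)\,\mu(dy)=0$ at every probe. By \eqref{eq:balance}, $X$ is not
identifying.
\end{proof}

\subsection{A merging principle}

Suppose two distinct laws have zero drift at $n$ generic probes of average cost
$\bar c$. We will show that their parameters have transcendence degree at most
$\bar c$ times the claimed probe count. Lemma~\ref{lem:cost}(a) then bounds $n$,
whatever the value of $\bar c$.

Let $(y_i)_{i\in\I}$ be distinct points of $\R^d$. A $\Q$-linear subspace
$G\subset\R^d$ partitions $\I$ into \emph{$G$-classes}, with $i$ and $j$ in the
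same class when $y_i-y_j\in G$.

\begin{proposition}[Merging principle]\label{prop:merge}
Let $(x_1,\dots,x_n)$ be generic, and let $\pi=(y_i,a_i,b_i)_{i\in\I}$, where
$|\I|\le2m$, the $y_i$ are distinct, and $a_i,b_i\in\R$. Suppose that
$c_\ell=c(x_\ell/\pi)\ge1$ for all $\ell$. For each $\ell$, let certain subsets of
$\I$ be called active at $\ell$. Assume that, for some $\nu\ge0$ and
$\eta\in\{0,1\}$:
\begin{enumerate}
\item[(M1)] In every partition of $\I$, all but at most $\nu$ blocks are active at
$3n/4$ or more probes.
\item[(M2)] For every $\ell$ and every $\Q$-subspace $G$ with $\kappa$ classes,
there are a real subspace $U$ and a $\Q$-subspace $\Gamma$ with
\[
 \dim_\R U\le9c_\ell,\qquad \dim_\Q\Gamma\le12\eta\,c_\ell\sqrt\kappa,
\]
such that at most one $G$-class active at $\ell$ is also a $(G+U+\Gamma)$-class.
\end{enumerate}
Then $n=O\big(m+d(\nu+\log m+\eta\sqrt m)\big)$.
\end{proposition}

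\begin{proof}
Let $\bar c\ge1$ be the average cost. At least $n/2$ probes have
$c_\ell\le2\bar c$; call them cheap. Starting from $G_0=0$, we construct increasing
subspaces $G_h$ with $\kappa_h$ classes, and stop when $\kappa_h<2\nu+8$.

Before stopping, (M1) gives at least $\kappa_h/2$ classes that are each active at
half or more of the cheap probes. Some cheap probe therefore has at least
$\kappa_h/4$ active classes. Apply (M2) there and set
$G_{h+1}=G_h+U_h+\Gamma_h$. At least $\kappa_h/4-1\ge\kappa_h/8$ classes merge with
another class. Hence $\kappa_{h+1}\le\frac{15}{16}\kappa_h$, and the construction
ends after $H=O(\log m)$ steps.

Choose $\I=\I_0\supset\dots\supset\I_H$, where $\I_h$ has one index from each
$G_h$-class. Choose real bases of the $U_h$ and rational bases of the $\Gamma_h$.
For $h<H$ and $i\in\I_h$, there is $j\in\I_{h+1}$ with $y_i-y_j\in G_{h+1}$. This
difference is a combination of the chosen basis vectors in which all but at most
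$18(h+1)\bar c$ coefficients are rational. Consequently $\Q(\pi)$ is contained in
the field generated by the weights, the points indexed by $\I_H$, the basis
vectors, and these real coefficients. Lemma~\ref{lem:cost}(a) gives
\[
 n\bar c\le 4m+d(2\nu+8)
 +d\sum_{h<H}\big(18\bar c+24\eta\bar c\sqrt{\kappa_h}\big)
 +\sum_{h<H}18(h+1)\bar c\,\kappa_h .
\]
Use $\kappa_h\le2m(15/16)^h$ and divide by $\bar c$.
\end{proof}

\section{The Gaussian Upper Bound}\label{sec:gauss}

\subsection{Relations among logarithmic differentials}

Let $K$ be a field of characteristic zero, $\Lambda$ a free abelian group of finite
rank, and $\chi\mapsto u^\chi$ a homomorphism from $\Lambda$ to $K^\times$. A field
subscript on a group or vector space denotes extension of scalars. For a subfield
$E\subset K$, let $\Omega_{K/E}$ be the space of K\"ahler differentials, and define
a $K$-linear map and its kernel by
\[
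 \omega_E:\Lambda_K\to\Omega_{K/E},\qquad
 \omega_E(\chi)=\frac{du^\chi}{u^\chi},\qquad
 \Rel(E)=\ker\omega_E.
\]
In characteristic zero, differentials are linearly independent exactly when the
underlying elements are algebraically independent. The \emph{defect} of a subgroup
$\Delta\subset\Lambda$ thus has two descriptions:
\begin{equation}
 \delta_E(\Delta):=\dim_K(\Rel(E)\cap\Delta_K)
 =\rk\Delta-\td_E E(u^\chi:\chi\in\Delta).
 \label{eq:defect}
\end{equation}
For $\beta\ge1$, say that $u$ is \emph{$\beta$-free over $E$} if
$\beta\,\delta_E(\Delta)\le\rk\Delta$ for every subgroup $\Delta$. Informally,
obtaining $j$ independent algebraic relations requires at least $\beta j$
independent monomials.

The next lemma is the core of the argument of \citet{ax1971}. Its proof is recalled
in Appendix~\ref{app:ax}.

\begin{lemma}[Ax's descent]\label{lem:ax}
Let $\mathcal D$ be a set of derivations of $K$, with common field of constants
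$E$. Let $S\subset\Lambda_E$ be an $E$-subspace such that every $D\in\mathcal D$
annihilates $\omega_E(S)$. Then
\[
 \Rel(E)\cap S_K\subset\Delta_K,
 \qquad\text{where }\Delta=\{\chi\in\Lambda:u^\chi\in E\}.
\]
\end{lemma}

Freeness is a condition on rational subspaces. It extends to subspaces with
variable coefficients, at a price equal to their transcendence degree.

\begin{lemma}[Moving subspaces]\label{lem:moving}
Let $u$ be $\beta$-free over $E$, and let $E\subset E_0\subset K$ have
$\td_EE_0=g<\infty$. Every $E_0$-subspace $S\subset\Lambda_{E_0}$ satisfies
\[
 \beta\dim_K(\Rel(E)\cap S_K)\le\dim S+g.
\]
\end{lemma}

\begin{proof}
Put $j=\dim(\Rel(E)\cap S_K)$. The $K$-span $W$ of $\omega_E(S)$ and $dE_0$ in
$\Omega_{K/E}$ has dimension at most $\dim S-j+g$. Let $\mathcal D$ consist of all
$E$-derivations of $K$ annihilating $W$. Its constant field $E_1$ contains $E_0$.
Put $\Delta=\{\chi:u^\chi\in E_1\}$.

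Since $\Rel(E)\subset\Rel(E_1)$, Lemma~\ref{lem:ax} applied to $S_{E_1}$ gives
$j\le\delta_E(\Delta)$. For $\chi\in\Delta$, the form $\omega_E(\chi)$ is killed by
every linear functional that kills $W$, so it lies in $W$. Therefore
\[
 (\beta-1)j\le(\beta-1)\delta_E(\Delta)
 \le\rk\Delta-\delta_E(\Delta)\le\dim W\le\dim S-j+g.\qedhere
\]
\end{proof}

\subsection{Singular sums have quadratically many terms}

The equations in the next theorem say that a Laurent polynomial and all its
logarithmic derivatives vanish at $u$.

\begin{theorem}[Quadratic sparsity bound]\label{thm:quadratic}
Let $u$ be $\beta$-free over $E$, with $\beta\ge4$. Let
$\chi_1,\dots,\chi_\kappa\in\Lambda$ be distinct, $\kappa\ge1$, and let
$z_i\in E^\times u^{\chi_i}$. If
\[
 \sum_i z_i=0\qquad\text{and}\qquad\sum_i z_i\chi_i=0\ \text{ in }\Lambda_K,
\]
then $\kappa>\beta^2/16$.
\end{theorem}

The order is sharp, as shown by $(1+u_1+\dots+u_\beta)^2$ at a generic point of its
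zero set.

\begin{proof}
By \eqref{eq:defect}, we may replace $E$ by its algebraic closure inside an
algebraic closure of $K$, and then replace $K$ by $E(u^\chi:\chi\in\Lambda)$. Thus
$K$ is the function field of an irreducible affine variety $\Sigma$ over an
algebraically closed field, and the $u^\chi$ are regular on $\Sigma$. Write
$\Rel=\Rel(E)$.

\emph{Step 1 (a nonzero Hessian).}
Polynomials interpolate arbitrary values at the distinct points $\chi_i$, so some
tensor $\sum_i z_i\chi_i^{\otimes j}$ is nonzero. The least such $j$ is at least
two. Contracting it with $j-2$ suitable coordinate functionals gives integer
multiples $z_i'$ of the $z_i$ with
\[
 \sum_i z_i'\chi_i=0,\qquad H:=\sum_i z_i'\,\chi_i\chi_i^\top\ne0.
\]
Differentiating the first identity shows that the rows, and hence the columns, of
$H$ lie in $\Rel$. Let $r=\rk H\ge1$. As a function on $\Sigma$, $H$ takes values in
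\[
 \mathcal H=\operatorname{span}_E\{\chi_i\chi_i^\top\},\qquad
 \dim\mathcal H\le\kappa.
\]

\emph{Step 2 (the Hessian varies in every large quotient).}
For a subspace $A\subset\Lambda_E$, let $\Pi_A$ be the quotient map to
$\Lambda_E/A$. Put $H_A=\Pi_AH\Pi_A^\top$ and
$\mathcal H_A=\Pi_A\mathcal H\Pi_A^\top$. Suppose $\dim A\le\beta r/8$. Let $E_0$ be
generated over $E$ by the entries of $H_A$, and put $g=\td_EE_0$. We claim that
$g\ge\beta/2$.

Lemma~\ref{lem:moving}, applied over $E$ itself, gives $\dim(\Rel\cap A_K)\le r/8$.
Hence $\rk(H\Pi_A^\top)=\rk(\Pi_AH)\ge7r/8$. Let $S\subset\Lambda_{E_0}$ be the
preimage under $\Pi_A$ of the column space of $H_A$. Then $\dim S\le\beta r/8+r$,
and the columns of $H\Pi_A^\top$ lie in $\Rel\cap S_K$. A second application of
Lemma~\ref{lem:moving} gives
\[
 g\ge\frac{7\beta r}8-\frac{\beta r}8-r\ge\frac{\beta r}2\ge\frac\beta2.
\]

\emph{Step 3 (removing a tangent space).}
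The image of $H_A:\Sigma\to\mathcal H_A$ has dimension $g$. In characteristic zero
we can therefore choose a smooth point $\zeta\in\Sigma(E)$ at which its
differential has rank $g$ and $\rk H(\zeta)=r$. Let $A'$ be the sum of $A$ and the
column space of $H(\zeta)$, so $\dim A'\le\dim A+r$.

All $(r+1)$-minors of $H$ vanish on $\Sigma$. Differentiate them at $\zeta$, in a
basis where $H(\zeta)$ is diagonal. This shows that each directional derivative
$\partial H(\zeta)$ vanishes as a bilinear form on $\ker H(\zeta)$. Hence
$\Pi_{A'}\,\partial H(\zeta)\,\Pi_{A'}^\top=0$. The kernel of the surjection
$\mathcal H_A\to\mathcal H_{A'}$ thus contains the image of the differential of
$H_A$, and
\[
 \dim\mathcal H_A-\dim\mathcal H_{A'}\ge\beta/2.
\]
Starting at $A=0$, we can perform this step $\lfloor\beta/8\rfloor+1$ times. It
follows that $\kappa\ge\dim\mathcal H>\beta^2/16$.
\end{proof}

\subsection{Splitting a singular exponential sum}

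For $F(x)=\sum_{i\in\I}w_ie^{\ip{y_i}{x}}$ with real coefficients, write $F_I$ for
the subsum indexed by $I\subset\I$.

\begin{proposition}[Splitting]\label{prop:split}
Suppose $F$ and $\nabla F$ vanish on an analytic cell $Z\subset\R^d$ of codimension
$c$. Let $G$ be a $\Q$-subspace with $\kappa$ classes. There are a real subspace $U$
and a $\Q$-subspace $\Gamma$ with
\[
 \dim_\R U\le c,\qquad\dim_\Q\Gamma\le4c\sqrt\kappa,
\]
such that $F_I$ vanishes on $Z$ for every $(G+U+\Gamma)$-class $I$.
\end{proposition}

\begin{proof}
Translate so that $0\in Z$; this only rescales the coefficients. Let $U$ be the
orthogonal complement of the linear span of $Z$, so $\dim U\le c$. Let $K$ be the
fraction field of the analytic functions on $Z$. Write $\chi_i$ for the image of
$y_i$ in $\R^d/U$, let $\Lambda$ be the group generated by the $\chi_i$, and set
$u^\chi=e^{\ip{\chi}{x}}|_Z$ and $z_i=w_iu^{\chi_i}$.

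\emph{Step 1 (from $\R^d$ to the torus).}
Let $\rho:\Lambda_\R\to\R^d/U$ be the natural linear map. The coordinate
derivations of $Z$ have constant field $\R$ and annihilate $\omega_\R(\ker\rho)$.
By the choice of $U$, the function $u^\chi$ is constant only for $\chi=0$.
Lemma~\ref{lem:ax} therefore shows that the $K$-linear extension of $\rho$ is
injective on $\Rel(\R)$.

For $\xi\in\Rel(\R)$, the vector $\rho(\xi)$ annihilates the $d-c$ independent
coordinate vector fields of $Z$. Thus $\dim\Rel(\R)\le c$. Differentiating
$\sum_i z_i=0$ gives $\sum_i z_i\chi_i\in\Rel(\R)$. Its image under $\rho$ is the
class of $\nabla F|_Z=0$. By injectivity,
\begin{equation}
 \sum_i z_i=0,\qquad\sum_i z_i\chi_i=0\quad\text{in }\Lambda_K.
 \label{eq:torus}
\end{equation}

\emph{Step 2 (a free quotient).}
Put $\beta=4\sqrt\kappa$. Let $\Delta_0$ be generated by the $\chi_i-\chi_j$ with
$y_i-y_j\in G$. Among subgroups containing $\Delta_0$, choose $\Delta_1$ maximizing
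$\beta\delta_\R(\Delta_1)-\rk\Delta_1$. Saturating a subgroup does not change this
value, so we may assume $\Lambda=\Delta_1\oplus\Lambda'$. Comparison with
$\Delta_0$ gives
\[
 \rk\Delta_1-\rk\Delta_0\le\beta c.
\]
Let $E=\R(u^\chi:\chi\in\Delta_1)$. For any subgroup $\Delta\subset\Lambda'$,
additivity of transcendence degree and maximality give
\[
 \delta_E(\Delta)=\delta_\R(\Delta_1\oplus\Delta)-\delta_\R(\Delta_1)
 \le\frac{\rk\Delta}\beta.
\]
So the restriction of $u$ to $\Lambda'$ is $\beta$-free over $E$.

\emph{Step 3 (each class vanishes).}
Group the $z_i$ by the projection $\chi'$ of $\chi_i$ to $\Lambda'$. There are at
most $\kappa$ groups, and the sum $z_{\chi'}$ of a group lies in $Eu^{\chi'}$. By
\eqref{eq:torus}, $\sum z_{\chi'}=0$ and $\sum z_{\chi'}\chi'=0$. If any group sum
were nonzero, Theorem~\ref{thm:quadratic} would give more than
$\beta^2/16=\kappa$ nonzero sums. Hence all of them vanish.

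Lift a basis of $(\Delta_1)_\Q/(\Delta_0)_\Q$ to $\R^d$, and let $\Gamma$ be its
rational span. Each $(G+U+\Gamma)$-class is a union of the groups just considered.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}(b)}

Let $X$ be generic, and suppose $V_X=0$ for some $p\ne q$. We show that
$N=O(m+d\sqrt m)$. Write the sums of Lemma~\ref{lem:exp} as
\[
 P=\sum_{i\in\I}a_ie^{\ip{y_i}{x}},\qquad Q=\sum_{i\in\I}b_ie^{\ip{y_i}{x}},
\]
with $|\I|\le2m$, distinct $y_i$, and $a_i,b_i\ge0$, $a_i+b_i>0$. The ratio $P/Q$
is nonconstant. With $\lambda_\ell=P(x_\ell)/Q(x_\ell)>0$, the sum
$F_\ell=P-\lambda_\ell Q$ and its gradient vanish at $x_\ell$. Put
$s=\lceil\sqrt{2m}\rceil$. A partition of $\I$ has at most $s$ blocks of size
greater than $s$.

We first record how (M2) will be verified. Suppose a sum $F$ and its gradient
vanish at $x_\ell$, where $c_\ell\ge1$, and $F$ is definable from $\pi$ and two
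further numbers. Call $I$ active at $\ell$ when $F_I(x_\ell)\ne0$.
Lemma~\ref{lem:cost}(c) gives a cell through $x_\ell$, of codimension at most
$c_\ell+2\le3c_\ell$, on which $F$ and $\nabla F$ vanish. In
Proposition~\ref{prop:split}, no $(G+U+\Gamma)$-class is active. Thus (M2) holds
with $\eta=1$.

\emph{Case 1: for each nonempty $I$ with $|I|\le s$, the equation
$F_{\ell,I}(x_\ell)=0$ holds at no more than $N/4$ probes.}
The critical set of $P/Q$ has empty interior, so every probe has positive cost.
Define activity using $F_\ell$. Then (M1) holds with $\nu=s$, and
Proposition~\ref{prop:merge} gives the bound.

\emph{Case 2: some nonempty $I_0$ with $|I_0|\le s$ has $F_{\ell,I_0}(x_\ell)=0$ at
$n>N/4$ probes.}
Keep only those probes. We may assume $n\ge8s(d+2)$, since otherwise the bound
already holds. Both $P_{I_0}$ and $Q_{I_0}$ are positive functions, because their
sum is positive and $P_{I_0}(x_\ell)=\lambda_\ell Q_{I_0}(x_\ell)$. Define
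\[
 h=P_{I_0}/Q_{I_0},\qquad R_I=P_I-hQ_I.
\]
Then $h(x_\ell)=\lambda_\ell$ and $R_I(x_\ell)=F_{\ell,I}(x_\ell)$. Choose a maximal
set $I_1\supset I_0$ with $R_{I_1}\equiv0$, and put $J=\I\setminus I_1$.

If $J$ were empty, $h=P/Q$ would be nonconstant, critical at every probe, and
definable from $s(d+2)$ numbers. Lemma~\ref{lem:cost}(a,b) would give
$n\le s(d+2)$. So $J$ is nonempty. By maximality, $R_I\not\equiv0$ for every
nonempty $I\subset J$.

We now discard the terms in $I_1\setminus I_0$. We have
$F_{\ell,I_1}=(Q_{I_1}/Q_{I_0})F_{\ell,I_0}$ and $F_{\ell,I_0}(x_\ell)=0$. Hence
\[
 F'_\ell=F_{\ell,J}+\mu_\ell F_{\ell,I_0},\qquad
 \mu_\ell=Q_{I_1}(x_\ell)/Q_{I_0}(x_\ell),
\]
has the same value and gradient at $x_\ell$ as $F_\ell$, namely zero. Apply
Proposition~\ref{prop:merge} to the parameters $\pi$ indexed by $J\cup I_0$, with
activity defined by $F'_\ell$.

Every probe has positive cost over $\pi$, since it is a zero of the nonzero
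analytic function $R_J$. The sum $F'_\ell$ is definable from
$\pi,\lambda_\ell,\mu_\ell$, so (M2) holds. If $I\subset J$ and $1\le|I|\le s$, then
$R_I$ is definable from $2s(d+2)$ numbers. By Lemma~\ref{lem:cost}(a,b), it vanishes
at no more than $2s(d+2)\le n/4$ probes. At most $s$ blocks of a partition meet
$I_0$, so (M1) holds with $\nu=2s$. We conclude that $N<4n=O(m+d\sqrt m)$.\qed

\section{The Laplace Upper Bound}\label{sec:laplace}

Rescale space so that $\tau=1$, and write $r_i(x)=\norm{x-y_i}$. Distinct indices
$i,j$ are \emph{tied} at $x$ if $r_i(x)=r_j(x)$. An index is \emph{untied} if it is
tied with no other index.

\subsection{Cancellation comes from equidistant atoms}

\begin{proposition}[A flat containing the untied atoms]\label{prop:flat}
Let $Z$ be an analytic cell of codimension $c$ that avoids the distinct points
$y_i$, and suppose the same pairs are tied at every point of $Z$. If
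\[
 \sum_i w_ie^{-r_i(x)}(1,y_i)=0\qquad(x\in Z),
\]
there is an affine subspace $A$ of dimension at most $4c+1$ such that:
\begin{enumerate}
\item[(a)] $y_i-y_j$ is parallel to $A$ whenever $i$ and $j$ are tied;
\item[(b)] $y_i\in A$ whenever $i$ is untied and $w_i\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $c<d$. We use the following form of \citet[Theorem~3]{ax1971}. If
analytic functions $f_1,\dots,f_j$ on $Z$ are $\Q$-linearly independent modulo
constants, then
\begin{equation}
 \td_\R\R(f_1,\dots,f_j,e^{f_1},\dots,e^{f_j})\ge j+\rk(df_1,\dots,df_j).
 \label{eq:ax}
\end{equation}

\emph{Step 1 (a valuation with small kernel).}
Fix $x_0\in Z$, and let $f_1,\dots,f_t$ be a basis of the abelian group generated
by the functions $r_i-r_i(x_0)$ on $Z$. They vanish at $x_0$, so they are
$\Q$-independent modulo constants. Append nonzero real multiples of the $d-c$ chart
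coordinates, preserving this independence; each choice excludes only countably
many multipliers. All these functions are algebraic over the field generated by
the $d$ coordinate functions, and their differentials have rank $d-c$. By
\eqref{eq:ax},
\[
 d+\td_\R\R(e^{f_1},\dots,e^{f_t})+(d-c)\ge t+2(d-c).
\]
Thus at least $t-c$ of the $e^{f_j}$ are algebraically independent.

Choose a transcendence basis among the $e^{f_j}$ and assign its members
$\Q$-independent real values. Extend the resulting monomial valuation, which is
trivial on $\R$, to a valuation $\operatorname{val}$ of
$\R(e^{f_1},\dots,e^{f_t})$. The homomorphism $f\mapsto\operatorname{val}(e^{f})$ on
our group has kernel of rank at most $c$. Consequently, for
\[
 \mathcal P=\{(i,j):\operatorname{val}(e^{-r_i})=\operatorname{val}(e^{-r_j})\},
\]
the functions $r_i-r_j$, $(i,j)\in\mathcal P$, span dimension at most $c$ modulo
constants. All tied pairs belong to $\mathcal P$. Let $J$ consist of the indices $i$
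for which some $(i,j)\in\mathcal P$ has $r_i\ne r_j$.

\emph{Step 2 (the points indexed by $J$ lie in a small flat).}
Choose $x\in Z$ where the map $(r_i-r_j)_{(i,j)\in\mathcal P}$ has maximal rank.
Near $x$, its level set is a submanifold of $\R^d$ of codimension at most $2c$.
Let $T$ be its tangent space at $x$ and $\mathrm{II}$ its second fundamental form.
Put $n_i=(x-y_i)/r_i(x)$. For $(i,j)\in\mathcal P$, differentiating $r_i-r_j$ once
and twice along the level set gives $n_i-n_j\in T^\perp$ and
\[
 \Big(\frac1{r_i(x)}-\frac1{r_j(x)}\Big)\big(\norm v^2-\ip{n_i}{v}^2\big)
 =-\ip{n_i-n_j}{\mathrm{II}(v,v)}\qquad(v\in T).
\]
For $i\in J$, the quadratic form $\ip{n_i}{v}^2$ on $T$ therefore lies in the span
of $\norm v^2$ and the at most $2c$ components of $\mathrm{II}$. Squares of linearly
independent linear forms are linearly independent. So the projections to $T$ of the
$n_i$, $i\in J$, span dimension at most $2c+1$. Set
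\[
 A=x+T^\perp+\operatorname{span}\{n_i:i\in J\}.
\]
Then $\dim A\le4c+1$ and $y_i\in A$ for $i\in J$. For tied indices,
$y_j-y_i=r_i(x)(n_i-n_j)\in T^\perp$, which proves (a).

\emph{Step 3 (the remaining terms cannot cancel).}
Let $\varphi$ be an affine function vanishing on $A$. The hypothesis gives
$\sum_{i\notin J}w_i\varphi(y_i)e^{-r_i}=0$ on $Z$. After tied terms are collected,
the exponentials in this sum have distinct valuations, so each collected
coefficient is zero. In particular, $w_i\varphi(y_i)=0$ for every untied
$i\notin J$. Since $\varphi$ was arbitrary, (b) follows.
\end{proof}

A small set of atoms cannot be tied internally at many generic probes. The proof
of the following estimate is in Appendix~\ref{app:ties}.

\begin{lemma}[Few internal ties]\label{lem:ties}
For a generic probe list and any $s\ge1$ distinct points of $\R^d$, one of the
points is tied with some other member of the set at no more than $2(d+s+1)\log s$
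probes.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:laplace}(b)}

Let $X$ be generic, and suppose $V_X=0$ for distinct laws
$p=\sum_i a_i\delta_{y_i}$ and $q=\sum_i b_i\delta_{y_i}$. Here $\I$ indexes the
union of the supports. Discard the at most $2m$ probes that coincide with atoms. By
\eqref{eq:balance},
\begin{equation}
 \sum_i w_{\ell i}e^{-r_i(x_\ell)}(1,y_i)=0,
 \qquad w_{\ell i}=a_i-\lambda_\ell b_i,\quad\lambda_\ell>0.
 \label{eq:laplace-zero}
\end{equation}

Suppose some $i$ has $w_{\ell i}=0$ at more than one eighth of these probes. Those
probes share the value $\lambda_\ell=a_i/b_i=:\lambda$. Keep only them, and replace
$p,q$ by the normalized positive and negative parts of $p-\lambda q\ne0$. The new
laws have disjoint supports, so none of their coefficients in
\eqref{eq:laplace-zero} vanishes. In either case, we are left with $n\ge(N-2m)/8$
probes, and each index has zero coefficient at no more than $n/8$ of them.

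Let $\pi=(y_i,a_i,b_i)_{i\in\I}$. The drift is continuous, and it is analytic on the
complement of the atoms, which is connected because $d\ge2$. \citet{lee2026} prove
that the Laplace drift of two distinct Borel probability measures is not
identically zero. Its zero set therefore has empty interior, and every $c_\ell\ge1$.

Call $I$ active at $\ell$ if it contains an index $i$ with $w_{\ell i}\ne0$ that is
tied at $x_\ell$ with no other member of $I$. Put $s=\lceil2m/\log(2m)\rceil$. If
$n<16(d+s+1)\log(2m)$, then $N=O(m+d\log m)$ already. Otherwise,
Lemma~\ref{lem:ties} shows that every nonempty $I$ with $|I|\le s$ is inactive at no
more than $n/8+n/8$ probes. At most $\log(2m)$ blocks of a partition are larger, so
(M1) holds with $\nu=\log(2m)$.

For (M2), use Lemma~\ref{lem:cost}(c) with the extra number $\lambda_\ell$. It gives a
cell through $x_\ell$, of codimension at most $2c_\ell$ and avoiding the atoms, on
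which \eqref{eq:laplace-zero} and the pattern of ties persist. Let $U$ be the
direction space of the flat $A$ from Proposition~\ref{prop:flat}. Then
$\dim U\le8c_\ell+1\le9c_\ell$.

Take an active $G$-class and an index $i$ witnessing its activity. If $i$ is tied,
its partner lies in another class, and the two classes merge modulo $G+U$. If $i$
is untied, then $y_i\in A$, and all classes of this second kind merge with one
another. So (M2) holds with $\Gamma=0$ and $\eta=0$.
Proposition~\ref{prop:merge} gives $n=O(m+d\log m)$, and hence the same bound for
$N$.\qed

\section{Held-Out Certification}\label{sec:cert}

Restrict the means to a fixed closed ball. Let $W(p,q)$ be the $1$-Wasserstein
distance between the mixing measures; for $\sigma=0$ this is the distance between
the laws themselves. For this restricted class, define
\[
 \Psi_X(\epsilon)=\max\{W(p,q):\norm{V_X}_2\le\epsilon\}.
\]
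This function depends on the class, kernel, and probes, but not on the laws being
audited. Let $\widehat V_X$ be the empirical average of the interaction defining
$V_X$, over $n$ fresh independent pairs from $p\otimes q$. For $\delta\in(0,1)$, set
\[
 \varepsilon_n=B_\tau\sqrt{N/n}\,\big(1+\sqrt{2\log(1/\delta)}\big),
\]
where $B_\tau=\sqrt{\tau/e}$ for the Gaussian kernel and $B_\tau=\tau/e$ for the
Laplace kernel. \citet[Lemmas~3.2, 3.3 and~5.3(b)]{andersson2026} prove that
$\norm{\widehat V_X-V_X}_2\le\varepsilon_n$ with probability at least $1-\delta$.

\begin{corollary}[Certificate without a declared basis]\label{cor:cert}
Take the kernel, class, and probe count of Theorem~\ref{thm:gauss}(b) or
Theorem~\ref{thm:laplace}(b). For almost every $X$ there are $C_X,\gamma_X>0$,
depending also on the restricted class and kernel, with the following property.
For every $p,q$ in that class, with probability at least $1-\delta$,
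\[
 W(p,q)\le\Psi_X\big(\norm{\widehat V_X}_2+\varepsilon_n\big)
 \le C_X\big(\norm{V_X}_2+2\varepsilon_n\big)^{\gamma_X}.
\]
If $\sigma>0$, dividing the middle expression by $\sigma\sqrt{2\pi}$ gives an upper
confidence bound for $\mathrm{TV}(p,q)$.
\end{corollary}

\begin{proof}
The weights and means of the pair range over a compact semialgebraic set. On this
set, $W$ is continuous and semialgebraic, being the value of a finite transport
program. The function $\norm{V_X}_2$ is continuous and subanalytic. For an
identifying $X$, its zeros are zeros of $W$. The \L{}ojasiewicz inequality for
continuous subanalytic functions on a compact set
\citep[Theorem~6.4]{bierstone1988} then gives
$\Psi_X(\epsilon)\le C_X\epsilon^{\gamma_X}$. Both displayed inequalities follow on
the sampling event.

Two Gaussians with covariance $\sigma^2I_d$ have total-variation distance at most
$\norm{\theta-\theta'}/(\sigma\sqrt{2\pi})$. Integrating over a coupling of the
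mixing measures proves the last claim.
\end{proof}

The generator may depend on the probes; only the evaluation batch must be fresh.
Below the lower bounds of Section~\ref{sec:observability}, every design has
$\Psi_X(0)>0$ once the ball is large enough. No valid upper bound that is a function
of $V_X$ can then vanish at zero drift.

\section{Limitations and Discussion}\label{sec:discussion}

The Gaussian and Laplace fields both identify every law when observed everywhere,
but they differ under finite observation. Products of exponential sums are again
exponential sums, which lets Gaussian drift hide a discrepancy inside a square.
Proposition~\ref{prop:flat} shows that, outside a small flat, cancellation in
Laplace drift requires equidistant atoms. Every radial kernel shares that weakness.

Our constants are absolute but unoptimized, and the proofs do not construct an
explicit probe list. The quantities $C_X$ and $\gamma_X$ may deteriorate with $m$
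and $d$, and computing $\Psi_X$ is a nonconvex problem. The Laplace upper bound is
proved only for atomic laws. Its assumption $d\ge2$ is necessary. On the line, three
atoms to the right of all probes carry a nonzero signed measure with
$\int e^{-y/\tau}(1,y)\,\mu(dy)=0$, so by \eqref{eq:balance} no finite list
identifies $\M_2^0$.

\paragraph{Declared bases.}
Counting $d$ independent equations per probe can fail even for known means.
Conjecture~D.6 of \citet{andersson2026} predicts that their observation matrix
attains rank six for two probes and four affinely independent means in $\R^3$. By
their Lemma~D.3, the block at $x$ sends a skew matrix $S$ to a constant multiple of
$\sum_i\theta_i\,s_i(x)(Ss(x))_i$, where $s_i(x)$ is the kernel mass of component
$i$. Some nonzero skew $4\times4$ matrix annihilates both $s(x_1)$ and $s(x_2)$. The
rank is therefore at most five, and the conjecture is false as stated.

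\paragraph{Open questions.}
It remains to determine whether the optimal order of probes permits an explicit
stability modulus, and how unknown component covariances change the count.

\appendix
\section{Deferred Proofs}

\subsection{Ax's descent}\label{app:ax}

We use the following fact \citep[Proposition~4]{rosenlicht1976}. Let $E\subset K$
have characteristic zero, let $v_j\in K^\times$, and let $\gamma_j\in E$ be linearly
independent over $\Q$. If $\sum_j\gamma_j\,dv_j/v_j=0$ in $\Omega_{K/E}$, then every
$v_j$ is algebraic over $E$.

\begin{proof}[Proof of Lemma~\ref{lem:ax}]
Each $D\in\mathcal D$ induces a Lie derivative on $\Omega_{K/E}$, given by
$L_D(f\,dg)=(Df)\,dg+f\,d(Dg)$. It satisfies $L_D(dv/v)=d(Dv/v)$. Since vectors in
$S$ have constant coefficients,
\[
 L_D\,\omega_E(\xi)=d\ip{\omega_E(\xi)}{D}=0\qquad(\xi\in S).
\]
If $\sum_j f_j\xi_j\in\Rel(E)$ with $f_j\in K$ and $\xi_j\in S$, applying $L_D$ gives
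$\sum_j(Df_j)\xi_j\in\Rel(E)$. So $W=\Rel(E)\cap S_K$ is stable under
differentiation of coordinates in a basis of $\Lambda$.

The derivative of a vector in the reduced echelon basis of $W$ lies in $W$ and has
zero pivot coordinates. It is therefore zero, and $W$ has a basis in $\Lambda_E$.
Write a basis vector as $\sum_j\gamma_j\chi_j$, with $\chi_j\in\Lambda$ and
$\Q$-independent $\gamma_j\in E$. By the fact above, every $u^{\chi_j}$ is algebraic
over $E$. In characteristic zero, an element algebraic over the constants is
constant. Thus every $\chi_j$ lies in $\Delta$.
\end{proof}

\subsection{Internal ties}\label{app:ties}

We use the discrete Brascamp--Lieb inequality of \citet[Theorem~2.5]{christ2015}.
Let $\phi_\ell$ be linear maps on a finite-dimensional vector space over any field,
and let $t\in[0,1]$. If $\dim W\le t\sum_\ell\dim\phi_\ell(W)$ for every subspace $W$,
then $|S|\le\prod_\ell|\phi_\ell(S)|^t$ for every nonempty finite set $S$.

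\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Write $x_1,\dots,x_n$ for the probes and $y_1,\dots,y_s$ for the points, and put
$\mu=d+s+1$. The claim is trivial if $s=1$ or $n\le\mu$, so assume otherwise. Let
$T_\ell\subset\C^s$ be spanned by the differences $e_i-e_j$ of standard basis vectors
whose indices are tied at $x_\ell$. Let $\psi$ be the linear map from $\C^s$ to affine
functions given by
\[
 \psi(e_i)(x)=\norm{y_i}^2-2\ip{y_i}{x}.
\]
Every function in $\psi(T_\ell)$ vanishes at $x_\ell$.

The function
\[
 \Phi(A)=\sum_\ell\dim(T_\ell\cap A)-\mu\dim A
\]
on subspaces of $\C^s$ is supermodular. Its maximizers are thus closed under
intersection. The smallest maximizer $A$ is invariant under all automorphisms of
$\C$, so it is defined over $\Q$.

We claim that $j=\dim\psi(A)$ is zero. The inequality
$\Phi(A)\ge\Phi(A\cap\ker\psi)$ says that
\[
 \sum_\ell\dim\psi(T_\ell\cap A)\ge\mu j.
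\]
In a rational basis of $A$, the matrix of $\psi|_A$ has rank $j$, with $d+1$ rows and
at most $s$ columns. Its entries generate a field of transcendence degree at most
$j(d+1+s-j)\le j(d+s)$. The probe $x_\ell$ lies in an affine subspace of codimension
$\dim\psi(T_\ell\cap A)$ defined over this field. Algebraic independence of the
probe coordinates gives
\[
 dn\le j(d+s)+dn-\mu j=dn-j.
\]
So $j=0$. Since the $\psi(e_i)$ are distinct, the $e_i$ have $s$ distinct images in
$\C^s/A$; let $S$ be this set.

Let $\phi_\ell:\C^s/A\to\C^s/(A+T_\ell)$ be the quotient map. For $W=A'/A$,
maximality of $A$ gives
\[
 \sum_\ell\big(\dim W-\dim\phi_\ell(W)\big)
 =\sum_\ell\big(\dim(T_\ell\cap A')-\dim(T_\ell\cap A)\big)\le\mu\dim W.
\]
Hence the Brascamp--Lieb inequality applies with $t=1/(n-\mu)$. If $t_\ell$ points
are tied at $x_\ell$, then $|\phi_\ell(S)|\le s-t_\ell/2$, and so
\[
 s^{n-\mu}\le\prod_\ell(s-t_\ell/2)
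 \le s^n\exp\Big(-\frac1{2s}\sum_\ell t_\ell\Big).
\]
Therefore $\sum_\ell t_\ell\le2s\mu\log s$. Averaging over the $s$ points proves the
lemma.
\end{proof}

\end{document}
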